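# Long steps give the projected gradient algorithm for color image decomposition a stretched-exponential rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duval, Aujol and Vese proved that the projected gradient algorithm for the discrete color TV-Hilbert model converges for steps $\tau<1/(4\|K^{-1}\|)$. With such steps the errors may fail to be summable, even on a $2\times2$ image. We show that changing only the step sizes gives convergence faster than any power of the iteration count $k$, for every datum. With a randomized rule, the error is almost surely at most $\exp(-k^{1/(d+1)}/(\log k)^C)$ for large $k$, where $d$ counts the degenerate directions of the dual problem. If the dual energy has fourth-order growth, a simple deterministic rule gives $\exp(-c\sqrt k/(\log k)^2)$, whatever the value of $d$. Neither rate requires strict complementarity or uniqueness of the dual solution. Both are asymptotic statements for a fixed problem.

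**Key-words:** Color image decomposition, projected gradient algorithm, long steps, degenerate problems.

## 1 Introduction

Total variation models [23, 22] split an image $f$ into a geometric part $u$ and an oscillating part $v=f-u$. In the TV-Hilbert model [3], $u$ minimizes

$$|u|_{TV}+\frac1{2\lambda}\langle f-u,K(f-u)\rangle ,$$

where $K$ is symmetric positive definite. Following Chambolle [9], one usually solves the dual problem, which is quadratic over a product of balls. Duval, Aujol and Vese [14, Proposition 4.1] proved that projected gradient iterations on this dual converge for color images when $0<\tau<1/(4\|K^{-1}\|)$. Related convergence results appear in [2, 10].

Rates have been studied extensively since then. The dual energy gap is $O(1/k)$, and $O(1/k^2)$ with inertia [4]. Convergence is linear under a nondegeneracy condition or a Lipschitz error bound [20, 19]. For arbitrary data only Hölder error bounds are available [25], and they give polynomial rates [8]. Interior point methods [16] converge linearly, but they solve a linear system at each iteration.

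Another approach keeps the iteration and varies the step. Barzilai–Borwein steps [26] and Chebyshev cycles [24] perform well in total variation experiments. Silver step sizes [1] give the dimension-free rate $k^{-\log_2(1+\sqrt2)}$, also with a projection [7]. For gradient descent this rate is optimal among predetermined schedules [17], though not among adaptive rules [27].

The closest work to ours is that of Davis, Drusvyatskiy and Jiang [13], see also [12]. They alternate many short steps with one long Polyak step and obtain local nearly linear convergence. Their functions are smooth and unconstrained, have fourth-order growth, and have a Hessian of constant rank along the set of minimizers. The dual TV-Hilbert problem falls outside this setting. Its degeneracy comes from the constraints, which may switch on and off along the iterations, and its solutions are in general not unique.

In this paper we give two step rules for the iteration of [14]. Neither evaluates the energy, rejects a step, or solves a linear system beyond applying $K^{-1}$.

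- The first rule is deterministic. It converges for all data, at rate $\exp(-c\sqrt k/(\log k)^2)$ under fourth-order growth (Theorem 3.1). The exponent $1/2$ does not depend on the image size or on the number of degenerate directions.
- The second rule is randomized. With no assumption on the data, it converges almost surely at rate $\exp(-k^{1/(d+1)}/(\log k)^C)$ (Theorem 4.1). Here $d$ is at most twice the number of channels times the number of pixels where strict complementarity fails for every dual solution.

To our knowledge, no superpolynomial rate valid for all data was known for this iteration. The constants depend on the problem, and those of the second rule are far too large for practical use. We do not claim that the exponents are optimal.

The alternation of short and long steps comes from [13], and recursive step schedules appear in [18]. Normalized steps of geometrically decreasing length are classical [15]. Our length estimate adapts the theory of self-contracted curves [21, 11, 6].

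The paper is organized as follows. Section 2 describes the dual problem and the effect of one step. Section 3 treats the deterministic rule and Section 4 the randomized one. Section 5 applies the results and gives an example on which all steps allowed in [14] are slow.

## 2 Definitions and properties of the dual problem

### 2.1 Discrete setting

Images have $N\times N$ pixels and $M$ channels. The operator $\nabla$ is the forward difference gradient of [14], and $\operatorname{div}=-\nabla^*$. The datum $f$ has zero mean, $\lambda>0$, and $K$ is symmetric positive definite on zero-mean images.

A field $p=(p_i)$ has one component $p_i\in\mathbb R^{2M}$ per pixel $i$, so fields form a Euclidean space of dimension $n=2MN^2$. Let $P$ be the projection onto $\mathcal B=\{p:|p_i|\le1\text{ for all }i\}$, a set of diameter $2N$. The dual problem is to minimize over $\mathcal B$

$$F(p)=\tfrac12\langle\xi,K\xi\rangle,\qquad \xi=K^{-1}\operatorname{div}p-f/\lambda .$$

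Its gradient is $F'(p)=-\nabla\xi$. Its Hessian $A=-\nabla K^{-1}\operatorname{div}$ satisfies $\|A\|\le8\|K^{-1}\|$ and $\ker A=\ker\operatorname{div}$. We study the iteration

$$p^{k+1}=P\big(p^k-\tau_kF'(p^k)\big),\qquad p^0\in\mathcal B. \tag{1}$$

The texture $v^k=\lambda K^{-1}\operatorname{div}p^k$ and the cartoon $u^k=f-v^k$ are affine in $p^k$. Every rate for $p^k$ therefore holds for them too, up to a constant factor.

We write $g=F'(p)$. Let $\mathcal N(p)$ be the normal cone of $\mathcal B$ at $p$, and $G=G(p)$ the element of least norm of $g+\mathcal N(p)$. Explicitly,

$$G_i=g_i+\mu_i(p,0)\,p_i,\qquad \mu_i(p,0)=\begin{cases}\max(0,-\langle g_i,p_i\rangle)&\text{if }|p_i|=1,\\0&\text{otherwise.}\end{cases}$$

Note that $G_i\perp p_i$ when $\mu_i(p,0)>0$. The *residual* is $\sigma(p)=\|G(p)\|$.

The notation $x\lesssim y$ means $x\le Cy$, with $C$ depending only on $N,M,K,f,\lambda$ and the step $\tau_0$ fixed in Section 2.3.

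### 2.2 The set of minimizers

Let $X^*$ be the set of minimizers, $D(p)=\operatorname{dist}(p,X^*)$ and $\Phi(p)=F(p)-\min_{\mathcal B}F$. All minimizers have the same divergence. They therefore have the same gradient $g^*=\nabla u^*/\lambda$, where $u^*$ is the exact cartoon. Define

$$I_+=\{i:g^*_i\ne0\},\qquad I_*=\{i:|p_i|=1\text{ for all }p\in X^*\}.$$

By optimality, $I_+\subset I_*$. By strict convexity of the ball, $p_i$ is constant on $X^*$ for $i\in I_*$. Averaging minimizers, we fix $\bar p\in X^*$ and $\kappa\in(0,1)$ such that

$$|\bar p_i|\le1-\kappa\quad(i\notin I_*),\qquad |g_i^*|\ge3\kappa\quad(i\in I_+).$$

**Definition 2.1.** Let $Z$ and $Z_*$ be the spaces of divergence-free fields that vanish on $I_+$ and on $I_*$ respectively. The *degeneracy* of the problem is

$$d=\dim Z-\dim Z_*\le 2M\,|I_*\setminus I_+|.$$

**Lemma 2.1.** *There exist $\beta\in(0,1]$ and $\sigma_0>0$ such that, for all $p\in\mathcal B$:*

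*(i) $D(p)\lesssim\operatorname{dist}(p-\bar p,Z_*)$.*

*(ii) $\Phi\le\sigma D$, $\ \|g-g^*\|^2\lesssim\Phi$ and $D\lesssim\sigma^\beta$.*

*(iii) If $\sigma(p)\le\sigma_0$, then $\mu_i(p,0)\ge\kappa$ for all $i\in I_+$.*

**Proof:** (i) We have $X^*=\mathcal B\cap(\bar p+Z_*)$. Let $q$ be the projection of $p$ on $\bar p+Z_*$, and $t=\|p-q\|$. The point $(\kappa q+t\bar p)/(\kappa+t)$ lies in $X^*$, within $2Nt/\kappa$ of $q$.

(ii) For $y\in X^*$, we have $\Phi(p)\le\langle g,p-y\rangle\le\langle G,p-y\rangle$ and $\Phi(p)\ge\frac12\langle p-y,A(p-y)\rangle$. This gives the first two bounds. The functions $D$ and $\Phi$ are continuous and semialgebraic on a compact set and have the same zeros. Łojasiewicz's inequality [5, Corollary 2.6.7] gives $D\lesssim\Phi^\beta$, and the third bound follows.

(iii) For small $\sigma$, (ii) gives $|g_i|\ge2\kappa$ on $I_+$, while $|G_i|\le\kappa$. ■

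### 2.3 Classical and normalized steps

For $\tau>0$, let $q=P(p-\tau g)$ and $w=(p-q)/\tau$. Then

$$w_i=g_i+\mu_i(p,\tau)\,q_i,\qquad \mu_i(p,\tau)=\frac{(|p_i-\tau g_i|-1)_+}{\tau}\le|g_i|. \tag{2}$$

The numerator is convex in $\tau$ and vanishes at $0$, so $\mu_i(p,\tau)$ is nondecreasing in $\tau\ge0$. Since $p=P(p+\tau(G-g))$, we have $|w_i|\le|G_i|$. Also $(I-\tau A)w\in F'(q)+\mathcal N(q)$. Hence

$$\|w\|\le\sigma(p),\qquad \sigma(q)\le\|I-\tau A\|\,\|w\|. \tag{3}$$

Fix $\tau_0\in(0,1/(4\|K^{-1}\|))$. A *classical step* is a step (1) with $\tau_k=\tau_0$. The corresponding map is averaged [10], so $\|q-y\|^2\le\|p-y\|^2-c\|q-p\|^2$ for $y\in X^*$, with $c>0$. Together with (3), this shows that classical steps increase neither $D$ nor $\sigma$, and that

$$\sigma\lesssim D(p)/\sqrt m\quad\text{after $m$ classical steps from }p. \tag{4}$$

A *normalized step of length $r$* is the map

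$$T_rp=P(p-\tau g),\qquad \tau=r/\sigma(p),$$

with $T_rp=p$ if $\sigma(p)=0$. By (3),

$$\|T_rp-p\|\le r,\qquad \sigma(T_rp)\le\max(\sigma(p),\|A\|r). \tag{5}$$

We measure progress towards a point $y$, and alignment with a vector $e$, by

$$\Gamma_r(p,y)=\frac{\langle p-T_rp,\,p-y\rangle}r+r,\qquad a_{p,r}(e)=\sup_{0<r'\le r}\frac{|\langle p-T_{r'}p,\,e\rangle|}{r'} .$$

The function $a_{p,r}$ is a seminorm bounded by $\|\cdot\|$. For a subspace $W$, $a_{p,r}(W)$ denotes its supremum over the unit ball of $W$.

**Lemma 2.2.** *Let $p,y\in\mathcal B$ with $F(y)\le F(p)$. Write $q=T_rp$, $\sigma=\sigma(p)$ and $\Gamma=\Gamma_r(p,y)$. Then $\Gamma\ge0$ and*

$$\|q-y\|^2\le\|p-y\|^2-2r\Gamma+3r^2, \tag{6}$$

$$a_{p,r}(p-y)\le3\Gamma+5r. \tag{7}$$

*If $\sigma>0$, then*

$$\sigma\Gamma\ge\langle g,p-y\rangle+\sum_i\mu_i(p,r/\sigma)\,(1-\langle q_i,y_i\rangle). \tag{8}$$

*If $0<\sigma\le\sigma_0$, then*

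$$\operatorname{dist}(p-y,Z)^2\lesssim\sigma\Gamma+r^2. \tag{9}$$

**Proof:** Inequality (6) follows by expanding the square. The case $\sigma=0$ is trivial, so let $\sigma>0$. On the unit ball of $\mathbb R^{2M}$ put

$$\varrho(x,x')=1-\langle x,x'\rangle=\tfrac12\big(|x-x'|^2+(1-|x|^2)+(1-|x'|^2)\big).$$

Let $\Theta_r(z)=\sum_i\mu_i(p,r/\sigma)\varrho(q_i,z_i)$, which is nonnegative for $z\in\mathcal B$. By (2),

$$\sigma(\Gamma-r)=\langle g,p-y\rangle+\Theta_r(y)-\Theta_r(p).$$

Moreover $\Theta_r(p)=\langle w-g,q-p\rangle\le\langle g,p-q\rangle\le\langle G,p-q\rangle\le\sigma r$. This proves (8). It also gives $\Gamma\ge0$, because

$$\langle g,p-y\rangle=F(p)-F(y)+\tfrac12\langle p-y,A(p-y)\rangle\ge0 .$$

For (9), combine this identity with (8), Lemma 2.1(iii) and $\varrho(q_i,y_i)\ge\frac12|q_i-y_i|^2$. The quadratic form $\langle z,Az\rangle+\sum_{i\in I_+}|z_i|^2$ has kernel $Z$, and its value at $z=p-y$ is $\lesssim\sigma\Gamma+r^2$.

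For (7), let $r'\le r$ and $q'=T_{r'}p$. The second expression for $\varrho$ gives

$$\varrho(q'_i,y_i)\le3\big(\varrho(q'_i,p_i)+\varrho(p_i,q_i)+\varrho(q_i,y_i)\big).$$

The multipliers increase with the step, so $\Theta_{r'}(y)\le3(\Theta_{r'}(p)+\Theta_r(p)+\Theta_r(y))$. Therefore

$$-r\le\Gamma_{r'}(p,y)-r'\le\frac{\langle g,p-y\rangle+3\Theta_r(y)}{\sigma}+5r\le3\Gamma+5r.\qquad ■$$

Inequality (7) says that if a long projected step makes little progress towards $y$, then every shorter step from the same point is nearly orthogonal to $p-y$. Its proof uses the fact that $\mathcal B$ is a product of balls.

**Corollary 2.1.** *Consider a sequence of classical and normalized steps, with $r_k$ the length of step $k$ and $r_k=0$ for classical steps. If $\sum r_k^2<\infty$ and $\liminf D(p^k)=0$, then $p^k$ converges to some $p^\infty\in X^*$, and for all $k\ge k_0$,*

$$\|p^k-p^\infty\|\le2\Big(D(p^{k_0})^2+3\sum_{k'\ge k_0}r_{k'}^2\Big)^{1/2}.$$

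**Proof:** By (6), all $p^k$ with $k\ge k_0$ lie within half this distance of the minimizer nearest to $p^{k_0}$. ■

## 3 A two-level algorithm: presentation and mathematical analysis

### 3.1 Presentation

We say that the problem has *fourth-order growth* if $D^4\lesssim\Phi$ on $\mathcal B$.

**Remark 3.1.** Fourth-order growth holds if some image $\phi$ satisfies $(\nabla\phi)_i=0$ for $i\notin I_*$ and $(\nabla\phi)_i=c_i\bar p_i$, with $c_i>0$, for $i\in I_*\setminus I_+$. Indeed, $\Phi(p)$ controls $\|\operatorname{div}(p-\bar p)\|^2+\sum_{I_+}|p_i-\bar p_i|^2$. Pairing $\bar p-p$ with $\nabla\phi$ then gives $|p_i-\bar p_i|^2\lesssim\sqrt\Phi$ on $I_*\setminus I_+$, and Lemma 2.1(i) concludes.

The first algorithm makes a long step whenever the classical steps stall.

**Algorithm 1.** For $s=2,3,\dots$, put $\epsilon_s=2^{-2^s}$ and run the following *cycle*.

1. Make $2^s$ classical steps, then set $R=\min(1,\sigma^{1/4})$.
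2. While $R\ge\epsilon_s$, run one block and then halve $R$. A *block* repeats the following $s^3$ times:
   - make classical steps until one of them, from $p$ to $q$, satisfies $\sigma(q)>(1-1/s)\sigma(p)$;
   - make one normalized step of length $R/s^2$.

Part 2 is abandoned as soon as $\sigma\le\epsilon_s$.

**Theorem 3.1.** *For all data and every $p^0\in\mathcal B$, the iterates of Algorithm 1 converge to a minimizer $p^\infty$. If the problem has fourth-order growth, there exists $c>0$ such that, for all large $k$,*

$$\|p^k-p^\infty\|\le\exp\big(-c\sqrt k/(\log k)^2\big).$$

### 3.2 Mathematical study

We first describe the points where classical steps stall. No growth assumption is needed for this.

**Lemma 3.1.** *There exist $D_0>0$ and $s_0\ge 2$ with the following property. If $D(p)\le D_0$, $s\ge s_0$, and the classical step from $p$ to $q$ satisfies $\sigma(q)>(1-1/s)\sigma(p)$, then*

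$$\sigma(q)\lesssim D(q)\sqrt{\Phi(q)}+\sum_{i\notin I_*}\mu_i(q,0).$$

**Proof:** Let $w=(p-q)/\tau_0$ and $w'=(I-\tau_0A)w$. We have $\sigma(p)\le2\sigma(q)\le2\|w\|\le4D_0/\tau_0$, so we may assume $\sigma(p)\le\sigma_0$.

- Let $i\in I_+$ and $\mu=\mu_i(p,0)\ge\kappa$. Since $G_i(p)\perp p_i$, the point $q_i$ is the projection of $p_i-\tau_0G_i(p)/(1+\tau_0\mu)$. Hence $|w_i|\le|G_i(p)|/(1+\tau_0\kappa)$, and
$$\sigma(p)^2-\|w\|^2\gtrsim\sum_{i\in I_+}|w_i|^2 .$$
Next, $\|w\|^2-\|w'\|^2\gtrsim\langle w,Aw\rangle$, because $\tau_0\|A\|<2$. Finally, $w'$ lies in the convex set $F'(q)+\mathcal N(q)$, so
$$\|w'\|^2-\sigma(q)^2\ge\|w'-G(q)\|^2 .$$
The three left-hand sides add up to $\sigma(p)^2-\sigma(q)^2\lesssim\sigma(q)^2/s$. It follows that $\operatorname{dist}(G(q),Z)\lesssim\sigma(q)/\sqrt s$.

- From now on all quantities are taken at $q$, and $\mu_i=\mu_i(q,0)$. Put
$$J=\{i\in I_*:\mu_i>0\},\qquad Z_J=\{z\in Z:\langle z_i,\bar p_i\rangle=0\text{ for }i\in J\}.$$
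For $i\in J$ we have $G_i\perp q_i$ and $|q_i-\bar p_i|\le D$, so $|\langle G_i,\bar p_i\rangle|\le\sigma D$. There are finitely many possible sets $J$. Thus $\operatorname{dist}(G,Z_J)\lesssim(s^{-1/2}+D)\sigma$. For suitable $s_0$ and $D_0$, the projection $z$ of $G$ on $Z_J$ satisfies $\|z\|\ge\sigma/2$.

- The field $F'(q)$ is a discrete gradient and $z$ is divergence-free, so they are orthogonal. Hence
$$\|z\|^2=\langle G,z\rangle=\sum_{i\in J\setminus I_+}\mu_i\langle q_i-\bar p_i,z_i\rangle+\sum_{i\notin I_*}\mu_i\langle q_i,z_i\rangle .$$
For $i\notin I_+$, Lemma 2.1(ii) gives $\mu_i\le|F'(q)_i|\lesssim\sqrt\Phi$. Dividing by $\|z\|$ ends the proof. ■

**Proof of Theorem 3.1:** Let $R_s$ be the first value of $R$ in cycle $s$. By (4), $R_s\lesssim2^{-s/8}$. A block contributes at most $3R^2/s$ to $3\sum r_k^2$, so cycle $s$ contributes at most $4R_s^2/s$. Convergence follows from (4), Lemma 2.1(ii) and Corollary 2.1.

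Now assume fourth-order growth and let $s$ be large. Lemma 2.1(ii) gives $D\lesssim\sigma^{1/3}$, so $D\le R$ at the start of the first block. We show that a complete block which starts with $D\le R$ ends with $D\le R/2$.

By (6), $D\le2R\le D_0$ throughout the block. Let $p^*$ be the minimizer nearest to its starting point, and put

$$y=(1-R)p^*+R\bar p\in X^* .$$

The starting point is within $(1+2N)R$ of $y$, and $|y_i|\le1-\kappa R$ for $i\notin I_*$. Consider a normalized step from a point $q$ with $D(q)\ge R/4$. By (8), the growth assumption and Lemma 3.1,

$$\sigma\Gamma\ge\Phi+\kappa R\sum_{i\notin I_*}\mu_i(q,0)\gtrsim R\Big(D\sqrt\Phi+\sum_{i\notin I_*}\mu_i(q,0)\Big)\gtrsim R\sigma .$$

By (6), this step lowers the squared distance to $y$ by an amount $\gtrsim R^2/s^2$. Classical steps do not increase that distance, so this cannot happen $s^3$ times. Some point of the block thus has $D<R/4$, and at its end $D^2\le R^2/16+3R^2/s\le R^2/4$.

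Cycle $s$ therefore ends with $D\le\epsilon_s$ or $\sigma\le\epsilon_s$. In both cases $D\lesssim\epsilon_s^{1/3}$, and (4) gives $R_{s+1}\lesssim\epsilon_s^{1/12}$. By Corollary 2.1, $\|p^k-p^\infty\|\lesssim\epsilon_s^{1/12}$ after cycle $s$.

A cycle has at most $2^s+1$ blocks. Each run of classical steps in a block has $\lesssim s2^s$ steps, since $\sigma$ is bounded above and stays above $\epsilon_s$. An index $k$ of cycle $s+1$ thus satisfies $k\lesssim s^44^s$, whence $2^s\gtrsim\sqrt k/(\log k)^2$. ■

## 4 A multilevel projected gradient algorithm

### 4.1 Presentation

Without fourth-order growth, we replace the runs of classical steps by a recursive procedure. Each level of the recursion will account for one degenerate direction.

Given integers $b\ge2$ and $m\ge1$, put

$$\epsilon=2^{-m},\qquad\Lambda=bm,\qquad\delta_j=b^{-11^j}\quad(0\le j\le n),\qquad Q=\delta_n^{-20}.$$

The following procedures consist of normalized steps only. The *length* of a procedure is the sum of the lengths of its steps. Its *displacement* is the distance between its endpoints.

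- $\mathrm{Sweep}_0(r)$ does nothing.
- A *phase* of depth $j$ and scale $\rho$ consists of $Q$ *rounds*. Each round runs $\mathrm{Sweep}_j(\rho/Q)$ and then makes one step of length $\rho/Q$, called its *long step*. The phase is *slow* if its displacement is less than $\delta_j^5\rho$, and *fast* otherwise.
- A *chain* of depth $j$ is a succession of phases of depth $j$, with scales $\rho_1,\rho_2,\dots$. We take $\rho_{l+1}=2\rho_l$ after a fast phase and $\rho_{l+1}=\rho_l/2$ after a slow one.
- $\mathrm{Sweep}_{j+1}(r)$ draws $\ell$ uniformly in $\{1,\dots,2\Lambda\}$ and $U$ uniformly in $[0,1]$, and runs a chain of depth $j$ with $\rho_1=r$. It stops at the first of the following moments:
  - before a phase $l$ for which $\rho_1+\dots+\rho_l>\delta_{j+1}^{-3}r$ (the *budget*);
  - during phase $\ell$, just before a step that would bring the length of this phase above $U\delta_j^{-4}\rho_\ell$;
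  - at the end of phase $\ell$.
- A *stage* of depth $j$ runs a chain of depth $j$ with $\rho_1=\epsilon$. It stops after $\Lambda$ phases, or as soon as $\sigma\le\epsilon$, possibly before its first step.

All draws are independent. Stopping a procedure also stops those nested in it.

**Algorithm 2.** For $s=2,3,\dots$, run the following cycle. Make $2^s$ classical steps. Then, for $j=0,\dots,n$, run a stage of depth $j$ with $b=s$ and $m=\lceil2^{s/(j+1)}\rceil$.

The algorithm does not need to know $d$.

**Theorem 4.1.** *For all data, every $p^0\in\mathcal B$ and every outcome of the draws, the iterates of Algorithm 2 converge to a minimizer $p^\infty$. There is a constant $C$, depending only on $n$, such that almost surely, for all large $k$,*

$$\|p^k-p^\infty\|\le\exp\big(-k^{1/(d+1)}/(\log k)^C\big).$$

In Sections 4.2 and 4.3, we assume that $2^m\ge Q$ and that $b$ exceeds a threshold depending only on the data. For a phase or chain of depth $j$ we write $\delta=\delta_j$. The constants in $\lesssim$ do not depend on $b$, $m$, the starting point or the scale.

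### 4.2 Length estimates

The *noise* of a run of normalized steps is $(3\sum r_k^2)^{1/2}$. Induction on $j$ gives the following bounds.

- $\mathrm{Sweep}_j(r)$ has steps of length at most $\delta_j^{-3}r/Q\le r$, length at most $(\delta_j^{-4}-1)r$, and noise at most $r$.
- A phase of scale $\rho$ has length between $\rho$ and $\delta^{-4}\rho$, and noise at most $2\delta^8\rho$.

The next lemma adapts the argument of [11], with an extra coordinate that absorbs the noise.

**Lemma 4.1.** *Let $z_0,\dots,z_q\in\mathbb R^n$ and $t_0\le\dots\le t_q$. Suppose that for all $h\le h'\le h''$ there exists $y$ with*

$$\|z_{h''}-y\|\le t_{h''}-t_h,\qquad\|z_{h'}-y\|^2\le\|z_h-y\|^2+(t_{h'}-t_h)^2.$$

*Then $\sum_h\|z_{h+1}-z_h\|\le C_n(\|z_q-z_0\|+t_q-t_0)$, where $C_n$ depends only on $n$.*

**Proof:** Let $H=2n+4$ and $\tilde z_h=(z_h,Ht_h)$. For $\xi=\tilde z_{h'}-\tilde z_h$ and $\zeta=\tilde z_{h''}-\tilde z_h$, write $z_{h''}-z_h=(y-z_h)+(z_{h''}-y)$. The hypotheses give

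$$\langle\xi,\zeta\rangle\ge\tfrac12\|\xi\|^2-\|\xi\|\,\|\zeta\|/H .$$

In particular $\|\xi\|\le4\|\zeta\|$.

Fix $h$ with $\tilde z_{h+1}\ne\tilde z_h$. The unit vectors along $\tilde z_{h'}-\tilde z_h$, for $h'>h$, have pairwise inner products at least $-1/H$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $\frac1{n+2}-\frac1H=\frac1H$. Normalizing the point of least norm gives a unit vector whose inner product with each of them is at least $H^{-1/2}$.

Let $\mathcal V$ be a fixed finite $\frac12H^{-1/2}$-net of the unit sphere. Some $\nu\in\mathcal V$ then satisfies

$$\langle\nu,\tilde z_{h'}-\tilde z_h\rangle\ge\frac{\|\tilde z_{h+1}-\tilde z_h\|}{8\sqrt H}\qquad\text{for all }h'>h .$$

So $\sum_{\nu\in\mathcal V}\min_{h'\ge h}\langle\nu,\tilde z_{h'}\rangle$, whose terms are all nondecreasing in $h$, grows by at least this amount from $h$ to $h+1$. Its total growth is at most $|\mathcal V|\max_h\|\tilde z_q-\tilde z_h\|\le5|\mathcal V|\,\|\tilde z_q-\tilde z_0\|$. ■

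Cut a run of normalized steps into consecutive pieces. Let $z_h$ be the cut points and $t_h$ the cumulated noises of the pieces. By (6), the hypothesis holds with $y$ an iterate of least energy between $z_h$ and $z_{h''}$. Hence

$$\sum\text{displacements of the pieces}\ \lesssim\ \text{displacement of the run}+\sum\text{noises of the pieces}. \tag{10}$$

In particular, a slow phase has diameter $\lesssim\delta^5\rho$.

**Lemma 4.2.** *Suppose that consecutive complete phases $l,\dots,l'$ of a chain satisfy $\Sigma=\rho_l+\dots+\rho_{l'}\ge4\rho_l$. Then their overall displacement is $\gtrsim\delta^5\Sigma$. Moreover, any initial part of a chain started at $p$ has scales and length at most $Q(\rho_1+D(p))$.*

**Proof:** Let $\Sigma_f$ be the sum of the scales of the fast phases. Then $\Sigma-\rho_l\le2\Sigma_f+\Sigma/2$, so $\Sigma_f\ge\Sigma/8$. By (10), $\delta^5\Sigma\lesssim\text{displacement}+\delta^8\Sigma$, which gives the first claim.

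For $l=1$, (6) bounds the displacement by $2D(p)+2\delta^8\Sigma$. Thus $\Sigma\lesssim\delta^{-5}(\rho_1+D(p))$ in all cases. The next scale is at most $2\Sigma$, and each phase has length at most $\delta^{-4}$ times its scale. The second claim follows since $Q\ge\delta^{-20}$. ■

**Lemma 4.3.** *There is a constant $C_1$ such that, in a slow phase of scale $\rho$, the steps taken from points with $\sigma>C_1\delta^5\rho$ have total length $\lesssim\delta^5\rho$. In particular, the phase contains a point with $\sigma\le\rho$.*

**Proof:** Let $L$ bound both $\|A\|$ and $\sup_{\mathcal B}\|F'\|$. Let $\omega\lesssim\delta^5\rho$ be the larger of $\rho/Q$ and the diameter of the phase. By (5), the steps taken from points with $\sigma>6\sqrt nL\omega$ form an initial segment of the phase.

On this segment $\tau_k\le1/L$, so the standard inequality

$$2\tau_k(F(p^{k+1})-F(y))\le\|p^k-y\|^2-\|p^{k+1}-y\|^2\qquad(y\in\mathcal B)$$

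holds [4, Lemma 2.3]. The energy is thus nonincreasing, and Lemma 4.1 applies with $t_h=0$ and $y=z_{h''}$, as in [6]. We get $\sum\|p^{k+1}-p^k\|\lesssim\omega$ on the segment. It remains to show that $\|p^{k+1}-p^k\|\ge r_k/2$ for all but $N^2$ of its steps.

The function $\psi_i(p)=-\langle F'(p)_i,p_i\rangle$ is $2L$-Lipschitz on $\mathcal B$. If $\psi_i>0$ at all points of the phase, pixel $i$ cannot leave the unit sphere once it is there. We discard the steps at which such a pixel reaches the sphere, which are at most $N^2$ in number. Consider any other step $p\to q$, with $w_i=g_i+\mu_iq_i$ as in (2).

- If $\mu_i=0$, then $|w_i|\ge|G_i|$.
- If $\mu_i>0$ and $|p_i|=1$, then $|w_i|\ge|g_i+\mu_ip_i|-L\omega\ge|G_i|-L\omega$.
- If $\mu_i>0$ and $|p_i|<1$, then $\psi_i\le0$ somewhere in the phase. Hence $-\langle g_i,q_i\rangle\le3L\omega$, and $|w_i|^2\ge|g_i|^2-(3L\omega)^2$.

So $\|w\|\ge\sigma-3\sqrt nL\omega\ge\sigma/2$, that is, $\|q-p\|\ge r_k/2$. ■

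### 4.3 Induction on the depth

Let $\mathcal E=\{p\in\mathcal B:\sigma(p)\le\epsilon\}$. For a subspace $W$, we say that $\mathrm{Sweep}_j(r)$ *succeeds for $W$* if at least one of the following holds:

(a) it contains a point of $\mathcal E$;

(b) its displacement is at least $\delta_j^{-2}r$;

(c) its final point $p$ satisfies $a_{p,r}(W)\ge\delta_j$.

We shall prove the following statement for $0\le j\le n$. It is vacuous for $j=0$.

$(\mathrm S_j)$ *For every starting point, every $r\le1/Q$ and every subspace $W\subset Z$ of codimension less than $j$ in $Z$, $\mathrm{Sweep}_j(r)$ succeeds for $W$ with probability at least $\delta_j$.*

Assume $(\mathrm S_j)$. Fix $W\subset Z$ of codimension at most $j$ in $Z$, and consider a chain of depth $j$ run without interruption. Put $a_k=a_{p^k,r_k}(W)$, and write $\Pi_W$, $\Pi_Z$ for the orthogonal projections.

**Typical phases.** Consider a phase of scale $\rho\le1$ starting at $x$, and let $r=\rho/Q$. Let $\mathcal Y$ consist of the minimizer nearest to $x$ and an $r$-net of the ball of center $x$ and radius $7\delta^{-4}\rho$. We can take $|\mathcal Y|\le Q^{2n}$. For $y'\in\mathcal Y$ and a round $t$ starting at $x_t$, put

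$$W_t=W+\mathbb R\,\Pi_Z(x_t-y').$$

The round is *good for $y'$* if $W_t=W$ or its sweep succeeds for $W_t$. By $(\mathrm S_j)$, this has probability at least $\delta$ given the past.

The phase is *typical* if, for each $y'\in\mathcal Y$, at least $\delta Q/2$ rounds are good. By Chernoff's bound, it is atypical with conditional probability at most

$$Q^{2n}e^{-\delta Q/8}\le e^{-b}/12. \tag{11}$$

**Regular phases.** The *window* of a slow phase $l$ consists of the phases $l+1,\dots,l'$, where $l'$ is the first index with $\rho_{l+1}+\dots+\rho_{l'}\ge2\rho_l$. Then $\rho_l+\dots+\rho_{l'}\le7\rho_l$. A phase is *regular* if it has scale at most $1$, is slow and typical, avoids $\mathcal E$, and has a window with $l'\le\Lambda$.

**Lemma 4.4.** *(i) If phase $l$ is regular, then $\sum r_ka_k>\delta^6\rho_l$, where the sum runs over the steps of phases $l,\dots,l'$.*

*(ii) If $W=Z_*$, no phase is regular.*

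**Proof:** Consider a regular phase, and write $\rho=\rho_l$ and $r=\rho/Q$. Let $y\in\mathcal B$ have energy at most that of every point of phases $l,\dots,l'$. For each $p^k$ in phase $l$, (6) places both endpoints of the window within $\|p^k-y\|+14\delta^8\rho$ of $y$. By Lemma 4.2,

$$R_k:=\|p^k-y\|\gtrsim\delta^5\rho. \tag{12}$$

We first show that if (i) or (ii) fails, such a $y$ can be chosen within $r$ of some $y'\in\mathcal Y$, with

$$\sum_{\text{phase }l}r_ka_k\lesssim\delta^5\rho,\qquad \operatorname{dist}(p^k-y,W)\gtrsim R_k\quad\text{throughout phase }l. \tag{13}$$

- Suppose that (i) fails. Take for $y$ a point of least energy in phases $l,\dots,l'$. It lies within $7\delta^{-4}\rho$ of $x$. Also $\|\Pi_W(p^k-y)\|\le\delta^6\rho\le R_k/2$, which gives (13).

- Suppose that $W=Z_*$. Take for $y=y'$ the minimizer nearest to $x$. Since (12) holds for every minimizer, $D(p^k)\gtrsim\delta^5\rho$. The phase has diameter $\lesssim\delta^5\rho$, so $R_k\lesssim D(p^k)$. Lemma 2.1(i) gives the second part of (13).

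  For the first part, fields in $Z_*$ are orthogonal to $F'(p^k)$ and vanish on $I_*$. By (2), the monotonicity of the multipliers and (8),
$$a_k\le\frac1{\sigma(p^k)}\sum_{i\notin I_*}\mu_i(p^k,\tau_k)\le\frac{\Gamma_{r_k}(p^k,\bar p)}\kappa .$$
Summing (6) with $\bar p$ over the slow phase gives $\sum r_k\Gamma_{r_k}(p^k,\bar p)\le2N\delta^5\rho+2\delta^{16}\rho^2\lesssim\delta^5\rho$.

We now derive a contradiction from (12) and (13). Let $\Gamma_k=\Gamma_{r_k}(p^k,y)$. By (6),

$$R_{k+1}\le R_k-\frac{r_k\Gamma_k}{R_k}+\frac{3r_k^2}{2R_k}.$$

Summing over the slow phase and using (12) gives $\sum r_k\Gamma_k/R_k\lesssim\delta^5\rho$. Recall that $\rho=Qr$. We discard four kinds of rounds.

1. Rounds whose long step has $\Gamma_k>\delta^3R_k$. There are $\lesssim\delta^2Q$ of them.
2. Rounds whose long step has $a_k>\delta^2$. There are $\lesssim\delta^3Q$ of them, by (13).
3. Rounds whose long step has $\sigma(p^k)>C_1\delta^5\rho$. There are $\lesssim\delta^5Q$ of them, by Lemma 4.3.
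4. Rounds whose sweep satisfies (b). Cutting the phase into its sweeps and long steps, (10) bounds the sum of the sweep displacements by a constant times $Qr$. So there are $\lesssim\delta^2Q$ such rounds.

Fewer than $\delta Q/2$ rounds are discarded, so some remaining round $t$ is good for $y'$. Let $p=p^k$ be the starting point of its long step, and put

$$e=(p-y)/R_k,\qquad e'=\Pi_Z(x_t-y')/R_k .$$

By (12), $r/R_k\lesssim\delta^{15}$, so (7) gives $a_{p,r}(e)\lesssim\delta^3$. We have $\sigma(p)\le C_1\delta^5\rho\le\sigma_0$ and $\sigma(p)\lesssim R_k$. Hence (9) gives $\operatorname{dist}(e,Z)\lesssim\delta^{3/2}$. Since $\|x_t-p\|+\|y-y'\|\le\delta^{-4}r$, we obtain $\|e'-e\|\lesssim\delta^{3/2}$.

By (13), $\operatorname{dist}(e',W)\gtrsim1$. So $W_t\ne W$, and every unit vector of $W_t$ has the form $z+\theta e'$ with $z\in W$ and $\|z\|+|\theta|\lesssim1$. Therefore

$$a_{p,r}(W_t)\lesssim\delta^2+\delta^{3/2},$$

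and (c) fails. Condition (a) fails because the phase avoids $\mathcal E$, and (b) has been excluded. The round is not good, a contradiction. ■

**Lemma 4.5.** *With probability at least $1-e^{-b}$, the first $\Lambda$ phases of the chain satisfy one of the following:*

*(A) they contain a point of $\mathcal E$;*

*(B) one of their scales exceeds $\min(1,\rho_1/\epsilon)$;*

*(C) at least $\Lambda/6$ of them are regular.*

**Proof:** By (11) and Markov's inequality, with probability at least $1-e^{-b}$ there are at most $\Lambda/12$ atypical phases of scale at most $1$. Suppose that this holds and that (A) and (B) fail.

Since $\rho_\Lambda/\rho_1\le2^m$, at least $(\Lambda-1-m)/2\ge\Lambda/3$ phases are slow. By Lemma 4.3 their scales lie in $(\epsilon,1]$, so they take at most $m$ values. For each value, at most two slow phases lack a window ending by phase $\Lambda$. As $2m\le\Lambda/12$, (C) follows. ■

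**Proposition 4.1.** *The statement $(\mathrm S_j)$ holds for $0\le j\le n$.*

**Proof:** Assume $(\mathrm S_j)$ with $j<n$. Consider $\mathrm{Sweep}_{j+1}(r)$ with $r\le1/Q$, and $W$ of codimension at most $j$ in $Z$. Generate the uninterrupted chain first, then draw $\ell$ and $U$. We condition on a chain that satisfies the conclusion of Lemma 4.5, an event of probability at least $1/2$.

- Suppose that $\rho_1+\dots+\rho_\Lambda$ exceeds the budget. This includes case (B), because $\min(1,r/\epsilon)\ge Qr$. If $\ell>\Lambda$, the sweep ends after complete phases whose scales sum to at least $\delta_{j+1}^{-3}r/3$. By Lemma 4.2 its displacement is $\gtrsim\delta^5\delta_{j+1}^{-3}r$, so (b) holds. The conditional probability of success is at least $1/2$.

- Suppose that the budget is not exceeded and (A) holds. Then (a) holds when $\ell>\Lambda$, again with probability $1/2$.

- Suppose that the budget is not exceeded and (C) holds. Let $B_h$ be the sum of $r_ka_k$ over phase $h$. Fix $h$, and consider the regular phases $l$ with $l\le h\le l'$. They satisfy $\rho_l+\dots+\rho_h\le7\rho_l$. Their scales are therefore at least $\rho_h/4$, each value occurs at most seven times, and $\sum_l1/\rho_l\le56/\rho_h$. Summing Lemma 4.4(i) gives
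$$\sum_{h\le\Lambda}B_h/\rho_h\ge\delta^6\Lambda/336 .$$
The sweep stops just before step $k$ of phase $h$ with probability $\delta^4r_k/(2\Lambda\rho_h)$, and $a_{p^k,r}(W)\ge a_k$. At the final point $p$, the quantity $a_{p,r}(W)\le1$ thus has conditional expectation at least $\delta^{10}/672$. It is at least $\delta^{11}$ with conditional probability at least $\delta^{10}/672-\delta^{11}\ge2\delta^{11}$.

In all cases the conditional probability of success is at least $2\delta^{11}=2\delta_{j+1}$. This proves $(\mathrm S_{j+1})$. ■

**Corollary 4.1.** *A stage of depth $d$, started at a point $p$ with $Q(\epsilon+D(p))\le1$, ends in $\mathcal E$ with probability at least $1-e^{-b}$.*

**Proof:** Apply Lemma 4.5 with $j=d$, $W=Z_*$ and $\rho_1=\epsilon$. Lemma 4.2 excludes (B), and Lemma 4.4(ii) excludes (C). ■

### 4.4 Proof of Theorem 4.1

Below, $C$ denotes various constants depending only on $n$. We take $s$ large enough for Sections 4.2 and 4.3 to apply to all stages of cycle $s$. Let $\Psi=\sigma+D$, which classical steps do not increase.

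- A nonempty stage starts with $\epsilon<\sigma$. By Lemma 4.2 its length is at most $Q\Psi$, with $\Psi$ taken at its start. By (5), it multiplies $\Psi$ by a factor $\lesssim Q\le s^C$.

- By (4) and Lemma 2.1(ii), $\Psi\lesssim2^{-\beta s/2}$ after the classical steps of cycle $s$. The lengths of the $n+1$ stages, and the values of $\Psi$ during them, are therefore at most $s^C2^{-\beta s/2}$. Corollary 2.1 gives convergence for every outcome.

- This bound also shows that Corollary 4.1 applies to the stage of depth $d$. By the Borel–Cantelli lemma, almost surely, for all large $s$, this stage ends with
$$\sigma\le2^{-m_s},\qquad m_s=\lceil2^{s/(d+1)}\rceil .$$
At that moment $\Psi\lesssim2^{-\beta m_s}$. The next $n+1$ stages, which lead to the same moment of cycle $s+1$, have total length at most $s^C2^{-\beta m_s}$. By Corollary 2.1, $\|p^k-p^\infty\|\le2^{-\beta m_s/2}$ after cycle $s$, for all large $s$.

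- By induction, a round of depth $j$ has at most $(3\Lambda Q)^j$ steps. A stage of depth $j$ thus has at most $(3smQ)^{j+1}\le s^C2^s$ steps. An index $k$ of cycle $s+1$ satisfies $k\le s^C2^s$, so $2^s\ge k/(\log k)^C$. The stated rate follows after enlarging $C$. ■

## 5 Applications to color image denoising and decomposition

### 5.1 The color ROF and OSV models

Theorems 3.1 and 4.1 apply to the color Rudin–Osher–Fatemi model, with $K=Id$ and $\tau_0<1/4$. They also apply to the color Osher–Solé–Vese model, with $K^{-1}=-\Delta$ and $\tau_0<1/32$. In addition, they cover each projection computed within the A2BC and TV-L1 schemes of [14], since these projections are ROF problems.

### 5.2 An example where short steps are slow

Take $N=2$, $K=Id$ and any $M\ge1$. In the first channel, four components of $p$ enter the divergence. We describe them by the coordinates

$$\theta=1-\frac{p^x_{11}+p^y_{11}}{\sqrt2},\quad x=\frac{p^x_{11}-p^y_{11}}{\sqrt2},\quad t=\frac{p^y_{21}+p^x_{12}}{\sqrt2},\quad y=\frac12+\frac{p^y_{21}-p^x_{12}}{\sqrt2}.$$

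Let $\hat p$ have $\theta=x=t=y=0$ and all other components zero, and put $f=\lambda\operatorname{div}\hat p$. The exact decomposition is $u^*=0$, $v^*=f$.

**Proposition 5.1.** *This problem has fourth-order growth, and $d=M$. For $p^0=0$ and any steps $\tau_k\in(0,1/4]$, iteration (1) satisfies*

$$\sum_k\|v^k-v^*\|=\infty .$$

**Proof:** Here $I_+=\emptyset$, and we can take $\bar p=\hat p$ with $I_*=\{(1,1)\}$. Each channel has one divergence-free cycle, and it does not vanish at $(1,1)$, so $d=M$. Remark 3.1 applies with $\phi=-1$ at $(1,1)$ in the first channel and $\phi=0$ elsewhere.

Along the iteration, only the four components above are nonzero, and

$$F=\theta^2+t^2+\tfrac12(t+\theta)^2+\tfrac12(x-y)^2,\qquad(1-\theta)^2+x^2\le1 .$$

A gradient step sends $t$ to $(1-3\tau)t-\tau\theta$. It sends $(x,y)$ to $((1-\tau)x+\tau y,\ (1-\tau)y+\tau x)$. By induction, $|t|\le2/3$ and $0\le x,y\le1/2$, so the projection acts only at pixel $(1,1)$. There it divides $x$ by a factor between $1$ and $1+\tau\|F'(p)\|$. Consequently

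$$x_{k+1}+y_{k+1}\ge\frac{x_k+y_k}{1+\tau_k\|F'(p^k)\|},\qquad x_0+y_0=\tfrac12 .$$

Suppose that $\sum\|v^k-v^*\|<\infty$. Then $\sum\|F'(p^k)\|<\infty$, so $x_k+y_k$ stays bounded away from zero. But also $F(p^k)\to0$, which forces $x_k^2\le2\theta_k\to0$ and $y_k\to0$. This is a contradiction. ■

On this image, no steps in the range of [14] give an error $O(k^{-1-\gamma})$ with $\gamma>0$, even if they vary from one iteration to the next. The same iteration with the steps of Algorithm 1 has error at most $\exp(-c\sqrt k/(\log k)^2)$ for large $k$.
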